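# Oracle Estimation of Generalized Additive Conditional Quantiles under Dimension-Free Smoothness and Mixing Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conditional quantile is modelled as an unknown link applied to a sum of $d$ unknown univariate components. The data are absolutely regular with mixing coefficients $O(k^{-r})$. The known asymptotic representation for the component estimators needs more than $3d/2$ derivatives and $r\ge\max(d,11)$. We construct estimators that have the same representation as a local polynomial estimator that knows the link and all other components. This holds for every $d$, every Hölder smoothness $s>1$ and every $r>1$, $r\ne2$. No function has to be monotone, and the design density need not be differentiable. For $r>2$ the estimators are asymptotically normal at the optimal rate $n^{-s/(2s+1)}$ and attain the optimal uniform rate. For $1<r<2$ they converge at the rate $n^{-s/(2s+2/r)}$, which cannot be improved. Parallel results hold for the link.

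**Key words and phrases:** Absolute regularity, additive conditional quantiles, Bahadur representation, oracle property, unknown link function.

## 1 Introduction

Let $Z_i=(X_i,Y_i)$, $1\le i\le n$, be observations from a strictly stationary process, with $X_i\in\mathbb R^d$ and $d\ge2$. Fix $0<\alpha<1$ and let $q(x)$ be the conditional $\alpha$-quantile of $Y$ given $X=x$. On the cube $\mathcal X=[0,1]^d$ we assume that
$$q(x)=G(m(x)),\qquad m(x)=\sum_{u=1}^d m_u(x_u),\tag{1.1}$$
where the link $G$ and the components $m_u$ are unknown.

When the link is known, two-stage methods estimate each component as accurately as if the others were known. See Horowitz and Mammen (2004) for means, and Horowitz and Lee (2005) and Cheng, De Gooijer and Zerom (2011) for additive quantiles. This is called the oracle property.

For an unknown link and independent data, Horowitz (2001) estimated the mean model from ratios of partial derivatives. Horowitz and Mammen (2007) obtained optimal $L_2$ rates for means and quantiles. Their result for the components assumes at least two derivatives and $G'$ bounded away from zero, and gives no limit law. Horowitz and Mammen (2011) proved the oracle property for the mean model at the rate $n^{-2/5}$, assuming additional smoothness of the second derivatives. Lin et al. (2018) study a quasi-likelihood method for that model.

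The closest work is Cheng and De Gooijer (2023). Their Theorem 3.1 gives an asymptotic linear representation for the components in (1.1) under absolute regularity with exponent $r$. It uses a $d$-variate local polynomial fit. As a result, their conditions require more than $(3d+1)/2$ derivatives and $r\ge\max(d,11)$. They also require $m_1'$ and $m_2'$ to be nonzero, and the product of the design and error densities to be twice differentiable. The representation differs from that of the oracle.

We prove the oracle representation under conditions that do not depend on $d$. Any smoothness $s>1$ suffices, and the rate attained is the optimal one for that same $s$. Asymptotic normality holds for all $r>2$, and for $r<2$ no estimator attains the rate available for independent data. In place of monotonicity we assume only that $q$ does not become constant when one covariate is fixed.

The main idea is as follows. A penalized pilot estimator has an $L_2$ error of the same order as the error of the oracle, so its size alone does not make it negligible. We show that the normalized pilot error converges *weakly* to zero. A local fit is affected by this error only through a compact family of linear functionals, and so its effect vanishes without undersmoothing or extra derivatives.

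Several ingredients are borrowed. The pilot is modelled on Horowitz and Mammen (2007), and the local refit on Horowitz and Mammen (2004, 2011). Perturbing a penalized estimator in smooth directions is a device used by Mammen and van de Geer (1997). We split the sample as in Schick (1986), and treat approximate roots as in Pakes and Pollard (1989).

Section 2 defines the estimators. Section 3 contains the main theorem, Section 4 its uniform version, and Section 5 the result for the link. Section 6 concludes. The proofs are in four appendices.

Throughout, $\beta_k$ is the total variation distance between the joint law of $(Z_i)_{i\le0}$ and $(Z_i)_{i\ge k}$ and the product of their laws. We put $\varepsilon=Y-q(X)$, $\psi(e)=\alpha-\mathbb I(e\le0)$ and $\rho_\alpha(e)=e\psi(e)$. Observations with $X_i\notin\mathcal X$ contribute zero to every sum. The $L_p$ norms refer to Lebesgue measure, the subscript $-u$ omits the $u$th coordinate or component, and $c,C$ are positive constants that may change from line to line.

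## 2 Methodology

### 2.1 Preamble

We fix location and scale by
$$\int_0^1m_u=0\quad(1\le u\le d),\qquad\int_0^1w\,m_1=1,\tag{2.1}$$
where $w$ is a given bounded function. For strictly monotone $m_1$ one can take $w(t)=2t-1$. Let $\mathcal V=m(\mathcal X)$, let $\mathcal V^\circ$ be its interior, and put $D(x)=\operatorname{dist}(m(x),\partial\mathcal V)$.

For $s>1$ let $k_s=\lceil s\rceil-1$ and
$$\|g\|_{(s)}=\max_{l\le k_s}\|g^{(l)}\|_\infty+\sup_{t\ne t'}\frac{|g^{(k_s)}(t)-g^{(k_s)}(t')|}{|t-t'|^{s-k_s}}.$$
Let $\Theta$ consist of all $\vartheta=(\bar G,\bar m_1,\dots,\bar m_d)$, with $\bar G$ defined on $\mathbb R$, that satisfy (2.1) and
$$N(\vartheta)=\|\bar G\|_{(s)}+\sum_u\|\bar m_u\|_{(s)}<\infty .$$
Write $q_\vartheta=\bar G(\bar m)$ and $\Theta_L=\{\vartheta\in\Theta:N(\vartheta)\le L\}$.

Take three blocks of $\lfloor n/3-\log n\rfloor$ consecutive observations, separated by gaps of length at least $\log n$. Their empirical measures are $\mathbb P_1,\mathbb P_2,\mathbb P_3$. All minimizations below need only be accurate to within $1/n$. Outer probability is used where needed.

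### 2.2 Estimating the additive components

*Step 1.* Let $\check\vartheta$ minimize $\mathbb P_1\rho_\alpha(Y-q_\vartheta(X))+n^{-1/2}e^{N(\vartheta)}$ over $\Theta$. Put $\check N=N(\check\vartheta)$, define $\check D$ from $\check m$ as $D$ is defined from $m$, and let
$$\chi(x)=\min\{1,\check D(x)\log n\}^{2d}.$$
This weight discounts extreme values of the index, where data are sparse.

*Step 2.* Let the pilot $\tilde\vartheta=(\tilde G,\tilde m_1,\dots,\tilde m_d)$ minimize
$$\mathbb P_2\big[\chi(X)\rho_\alpha(Y-q_\vartheta(X))\big]+n^{-1/2}\big(N(\vartheta)-\check N-1\big)_+\quad\text{over }\Theta_{\check N+2}.$$

*Step 3.* Let $K$ be a kernel, $h$ a bandwidth, $A(z)=(1,z,\dots,z^{k_s})^{\mathrm T}$ and $\Phi=KA$. Let $\tilde\omega\ge0$ be a weight, which may depend on the first two blocks. With $z_t=(X_u-t)/h$, define
$$S(t,\theta)=h^{-1}\mathbb P_3\Big[\Phi(z_t)\,\tilde\omega(X)\,\tilde G'(\tilde m(X))\,\psi\big(Y-\tilde G(\tilde m_{-u}(X)+\theta^{\mathrm T}A(z_t))\big)\Big].\tag{2.2}$$
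Let $\hat\theta(t)$ minimize $|S(t,\theta)|$ over $|\theta-\tilde m_u(t)e_1|\le1/\log n$, where $e_1$ is the first unit vector.

The estimator $\hat m_u(t)$ is the average of $e_1^{\mathrm T}\hat\theta(t)$ over the three cyclic orders of the blocks. The *oracle estimator* applies Step 3 to the whole sample, with the true functions in place of the pilot and the limiting weight $\omega$ of Section 3 in place of $\tilde\omega$.

### 2.3 Estimating the link function

With $\tilde z_t=(\tilde m(X)-t)/h$, replace (2.2) by
$$S(t,\theta)=h^{-1}\mathbb P_3\big[\Phi(\tilde z_t)\,\tilde\omega(X)\,\psi(Y-\theta^{\mathrm T}A(\tilde z_t))\big].\tag{2.3}$$
Minimize its norm over $|\theta-\tilde G(t)e_1|\le1/\log n$, and average as before to obtain $\hat G(t)$.

## 3 Convergence of the additive components

Put
$$\gamma=\max(1,2/r),\quad b=n^{-1/(2s+\gamma)},\quad\lambda=b^s,\quad\tau_n=(nh^\gamma)^{-1/2},\quad\delta_n=h^s+\tau_n.$$
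Then $\delta_n\ge\lambda$. Let
$$\mathcal R_u=\{x\in\mathcal X:\ m(x)\in\mathcal V^\circ,\ m_j'(x_j)\ne0\text{ for some }j\ne u\}.$$
We use the following conditions.

**(B1)** $(G,m_1,\dots,m_d)\in\Theta$, with $s>1$.

**(B2)** The function $q$ is not constant on any slice $\{x\in\mathcal X:x_j=t\}$, $1\le j\le d$, $0\le t\le1$.

**(B3)** The density $p$ of $X$ is continuous and positive on $\mathcal X$. For $e$ in a fixed neighbourhood of zero and $x\in\mathcal X$, the error $\varepsilon$ has a jointly continuous conditional density $f(e|x)$, and $f(0|x)>0$. We write $\pi(x)=p(x)f(0|x)$.

**(B4)** $\beta_k\le Ck^{-r}$, with $r>1$ and $r\ne2$. The densities of the pairs $(X_i,X_{i+k})$ are bounded on $\mathcal X^2$, uniformly in $k\ge1$.

**(B5)** There are a continuous $\omega\ge0$ and a compact $\mathcal S\subset\mathcal R_u$ such that $\|\tilde\omega-\omega\|_\infty=O_P(1/\log n)$, and both weights vanish outside $\mathcal S$ with probability tending to one. On a compact set $\mathcal T\subset[0,1]$,
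$$J_u(t)=\int_{x_u=t}\omega\,G'(m)^2\pi\,dx_{-u}>0 .$$

**(B6)** $K$ is a symmetric Lipschitz probability density supported on $[-1,1]$, and $b/\log n\le h\le b\log n$.

The first two lemmas concern the pilot errors $\tilde a_j=\tilde m_j-m_j$ and $\tilde g=\tilde G-G$. In both, $I$ is any compact interval in $\mathcal V^\circ$.

**Lemma 3.1.** *Under (B1)–(B4), $N(\tilde\vartheta)=O_P(1)$ and $\|\tilde a_j\|_2+\|\tilde g\|_{L_2(I)}=O_P(\lambda)$. Moreover, $\tilde a_j$, $\tilde g|_I$ and their first derivatives are uniformly $O_P(n^{-c})$.*

**Lemma 3.2.** *Under (B1)–(B4), for all compact sets $\mathcal K\subset L_2[0,1]$ and $\mathcal K'\subset L_2(I)$,*
$$\sup_{\phi\in\mathcal K}\Big|\int\phi\,\tilde a_j\Big|+\sup_{\phi\in\mathcal K'}\Big|\int_I\phi\,\tilde g\Big|=o_P(\lambda).$$

With integrals taken over $\{z:t+hz\in[0,1]\}$, define
$$Q_t=\int KAA^{\mathrm T}dz,\qquad K_t^*=e_1^{\mathrm T}Q_t^{-1}\Phi,\qquad B_u(t)=\int K_t^*(z)m_u(t+hz)\,dz-m_u(t).$$
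The bias $B_u$ is uniformly $O(h^s)$. For $h\le t\le1-h$, the kernel $K_t^*$ is the usual equivalent kernel $K^*$.

**Theorem 3.1.** *Let (B1)–(B6) hold. For every $t\in\mathcal T$,*
$$\hat m_u(t)-m_u(t)=B_u(t)+\frac1{nhJ_u(t)}\sum_{i=1}^nK_t^*\Big(\frac{X_{i,u}-t}h\Big)\omega(X_i)G'(m(X_i))\psi(\varepsilon_i)+o_P(\delta_n).\tag{3.1}$$
*The oracle estimator has the same representation. If $h\asymp b$, then $\hat m_u(t)-m_u(t)=O_P(n^{-s/(2s+\gamma)})$.*

**Remark 3.1.** Cheng and De Gooijer (2023) assume that certain averaged partial derivatives of $q$ never vanish, which implies (B2). Condition (B2) cannot be dropped. If $q$ is constant on $\{x_u=t\}$, then either $m_{-u}$ is constant, so that $G$ and $m_u$ are not separately identified, or $G'(m)=0$ on the slice, so that $J_u(t)=0$ for every weight.

**Remark 3.2.** Condition (B5) can always be met, with $\mathcal T=[0,1]$, by a data-driven weight. Let
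$$\kappa=D\,|G'(m)|\max_{j\ne u}|m_j'|,\qquad\kappa_0=\min_t\max_{x_u=t}\kappa,\qquad\omega=(\kappa-\kappa_0/2)_+,$$
and compute $\tilde\omega$ from the pilot by the same formulas. Fact (F5) in Appendix A gives $\kappa_0>0$. Where $D$ is small enough, both $\kappa$ and its estimate are below $\kappa_0/4$. Elsewhere they differ by $O_P(n^{-c})$, by Lemma 3.1. So (B5) holds with $\mathcal S=\{\kappa\ge\kappa_0/4\}$.

If $m_1'$ and $m_2'$ have no zeros and $\mathcal T$ contains no global extremum of $m_u$, then every positive continuous weight may be used, including $\omega\equiv1$. Indeed, only the slices near $\mathcal T$ enter (2.2), and these lie in $\mathcal R_u$.

**Corollary 3.1.** *Let (B1)–(B6) hold with $r>2$, and put $V_u(t)=\int_{x_u=t}\omega^2G'(m)^2p\,dx_{-u}$. For $t\in\mathcal T\cap(0,1)$,*
$$\sqrt{nh}\,\big(\hat m_u(t)-m_u(t)-B_u(t)\big)\overset d\to\mathcal N\Big(0,\ \alpha(1-\alpha)\frac{V_u(t)}{J_u(t)^2}\int K^{*2}\Big).$$

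By the Cauchy–Schwarz inequality, $V_u/J_u^2\ge\big(\int_{x_u=t}f(0|x)^2G'(m)^2p\,dx_{-u}\big)^{-1}$, with equality for $\omega=f(0|\cdot)$. If $h=o(b)$, the bias may be omitted.

**Remark 3.3.** Cheng and De Gooijer (2023) normalize the components as $q_u=c_1(m_u-m_u(x_{u,0}))$, where $c_1=\int w_1/m_1'$ and $m_1'\ne0$. Suppose that $s>2$ and that $w_1$ is Lipschitz and vanishes at $0$ and $1$. For $\tilde c_1=\int w_1/\tilde m_1'$, integration by parts gives
$$\tilde c_1-c_1=\int(w_1/m_1'^2)'\,\tilde a_1+O_P(\|\tilde a_1'\|_2^2)=o_P(\lambda).$$
Here we used Lemma 3.2 and $\|\tilde a_1'\|_2=O_P(b^{s-1})$, which follows from (F1) on intervals of length $b$. Hence $\tilde c_1(\hat m_u(t)-\hat m_u(x_{u,0}))-q_u(t)$ equals $c_1$ times the difference of the expansions (3.1) at $t$ and $x_{u,0}$.

The exponent $r=2$ is familiar from variance bounds for kernel estimators (Bosq, 1998). The next result shows that the change of rate there is unavoidable.

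**Proposition 3.1.** *Let $w(t)=2t-1$. Fix $s$, $r$, $u$, a point $t_0\in(0,1)$ and a sequence $\epsilon_n\to0$. For any estimators $T_n$ there is a process satisfying (B1)–(B4) for which*
$$\limsup_{n\to\infty}\mathbb P\big(|T_n-m_u(t_0)|\ge\epsilon_nn^{-s/(2s+\gamma)}\big)\ge1/4 .$$

## 4 Uniform convergence of additive components

**Theorem 4.1.** *Under (B1)–(B6), the remainder in (3.1) is $o_P(h^s+\tau_n\sqrt{\log n})$ uniformly on $\mathcal T$, and*
$$\sup_{t\in\mathcal T}|\hat m_u(t)-m_u(t)|=O_P\big(h^s+\tau_n\sqrt{\log n}\big).$$

For $r>2$ and $h\asymp(\log n/n)^{1/(2s+1)}$, the rate is $(\log n/n)^{s/(2s+1)}$. This is the optimal rate for one covariate and independent data (Stone, 1982). Theorem 4.1 of Cheng and De Gooijer (2023) holds almost surely, but has a power of $1/h$ in place of $\sqrt{\log n}$.

## 5 Convergence of the unknown link function

Let $J_0$ and $V_0$ be the densities of the images of $\omega\pi\,dx$ and $\omega^2p\,dx$ under $m$. We replace (B5) by the following condition.

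**(C1)** The weights are as in (B5), with $\mathcal S\subset(0,1)^d\cap\bigcap_u\mathcal R_u$, and $J_0>0$ on a compact set $\mathcal T\subset\mathcal V^\circ$.

The densities $J_0$ and $V_0$ are continuous, because $m$ is a submersion near $\mathcal S$. Admissible weights exist for every $\mathcal T$. Indeed, the values that a nonconstant $m_j$ takes at interior points with $m_j'\ne0$ form a dense open subset of its range. At least two components are nonconstant, so these sets add up to $\mathcal V^\circ$.

**Theorem 5.1.** *Let (B1)–(B4), (B6) and (C1) hold, and put $B_0(t)=\int K^*(z)G(t+hz)\,dz-G(t)$. For $t\in\mathcal T$,*
$$\hat G(t)-G(t)=B_0(t)+\frac1{nhJ_0(t)}\sum_{i=1}^nK^*\Big(\frac{m(X_i)-t}h\Big)\omega(X_i)\psi(\varepsilon_i)+o_P(\delta_n).$$
*The estimator that uses the true index $m$ has the same representation. Theorem 4.1 and, for $r>2$, Corollary 3.1 hold for $\hat G$, with $B_0,J_0,V_0$ in place of $B_u,J_u,V_u$.*

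## 6 Concluding remarks

To first order, each function in (1.1) can be estimated as well as by the weighted local polynomial fit that knows all the other functions. The smoothness and mixing conditions needed for this do not involve $d$.

These results concern a new estimator, and do not weaken the conditions for the derivative-ratio estimator itself. The minimizations are nonconvex, and we make no claim about computing time. The smoothness $s$, and $r$ when $r<2$, are treated as known. The case $r=2$ is covered only by using a smaller exponent.

# Appendices

## A Preliminary Lemmas

Conditions (B1)–(B4) are assumed. Let $\nu\varphi=\mathbb P_j\varphi-\mathbb E\varphi$ for the block under consideration, let $\zeta=2/(2+\gamma)>1/2$, and put
$$\sigma^2(\varphi)=\sum_{k\in\mathbb Z}|\operatorname{Cov}(\varphi(Z_0),\varphi(Z_k))|.$$

**Lemma A1.** *Let $0<\mu\le1$.*

*i) If $|\varphi|\le M$ and $\mathbb E|\varphi|\le M\mu$, then $\sigma^2(\varphi)\le CM^2\mu^{1-1/r}$.*

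*ii) If $|\varphi(x,y)|\le F(x)$, $\|F\|_2\le\delta$ and $\|F\|_\infty\le\delta\mu^{-1/2}$, then $\sigma^2(\varphi)\le C\delta^2\mu^{1-\gamma}$. In particular, $F\le1$ and $\|F\|_1\le\mu$ give $\sigma^2(\varphi)\le C\mu^{2-\gamma}$.*

*Proof.* In i), the $k$th covariance is at most $M^2\min(\mu,2\beta_k)$ in absolute value. Summing over $k$ gives the claim.

For ii), take the variation measure of the difference between the law of $(Z_0,Z_k)$ and the product law. Its marginal on $\mathcal X^2$ has a density $\kappa_k\le C$ with $\int\kappa_k\le2\beta_k$. By the Cauchy–Schwarz inequality, the $k$th covariance is bounded by
$$\iint F(x)F(x')\kappa_k(x,x')\,dx\,dx'\le C\delta^2\min(\beta_k^{1/2},\beta_k/\mu).$$
For $r>2$ the first bound is summable. For $r<2$, split the sum at $k=\mu^{-2/r}$. ∎

The next lemma uses the blocking and chaining method of Doukhan, Massart and Rio (1995); see also Deb and Mukherjee (2024).

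**Lemma A2.** *Let $H\ge1$, and let $|\varphi|\le M$ and $\sigma(\varphi)\le\sigma$ for all $\varphi\in\mathcal F$. Suppose that for every $0<\epsilon\le\eta$ the class $\mathcal F$ has an $\epsilon$-net in the supremum norm of log-cardinality at most $H(\eta/\epsilon)^{1/s}$. Then*
$$\mathbb E\sup_{\mathcal F}|\nu\varphi|\le C\big\{(\sigma+\eta)(H/n)^{1/2}+M(H/n)^\zeta\big\}.$$
*If $\log|\mathcal F|\le H$, this holds with $\eta=0$.*

*Proof.* Consider first a finite class. We may assume $H\le n$. Cut the observations into segments of length $l$. By the coupling lemma of Berbee (1979), the odd segments can be replaced by independent segments with the same laws, each differing from its original with probability at most $\beta_l$. The same is true of the even segments. Bernstein's inequality then gives the bound
$$C\{\sigma(H/n)^{1/2}+MlH/n+M\beta_l\}.$$
Take $l=\lceil(n/H)^{1-\zeta}\rceil$ and use $\beta_l\le Cl^{-2/\gamma}$.

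By Lemma A1 i), the finite-class bound is also at most $CM(H/n)^{1/2}$; for $H>n$ this is trivial. In the general case, chain along nets of radii $2^{-j}\eta$. The increments contribute at most $C\sum_j2^{-j}\eta(2^{j/s}H/n)^{1/2}\le C\eta(H/n)^{1/2}$. ∎

We record five elementary facts.

**(F1)** On an interval $I$ of length $\mu\le1$, Taylor's theorem and the equivalence of norms on polynomials give
$$\sup_I|g|+\mu\sup_I|g'|\le C\big(\mu^{-1/2}\|g\|_{L_2(I)}+\mu^s\|g\|_{(s)}\big).$$

**(F2)** The unit Hölder ball on $[0,1]$ has supremum-norm entropy at most $C\epsilon^{-1/s}$ (Kolmogorov and Tikhomirov, 1959). Hence $\{q_\vartheta:\vartheta\in\Theta_L\}$ has entropy at most $CL^2\epsilon^{-1/s}$ for $\epsilon\le1\le L$.

**(F3)** The image of Lebesgue measure under $m$ dominates $c\operatorname{dist}(v,\partial\mathcal V)^{d-1}dv$ on $\mathcal V$. Indeed, the image under each Lipschitz function $m_j$ dominates a multiple of the uniform law on its range, and we may convolve these bounds.

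**(F4)** Let $\ell_\vartheta=\rho_\alpha(Y-q_\vartheta(X))-\rho_\alpha(\varepsilon)$ and $\Delta=q_\vartheta-q$. Then $|\ell_\vartheta|\le|\Delta|$, and the identity of Knight (1998) gives
$$\mathbb E(\ell_\vartheta|X=x)=\int_0^{\Delta(x)}\{\mathbb P(\varepsilon\le e|X=x)-\alpha\}\,de.$$
This is at least $c\min(\Delta^2,|\Delta|)$. As $\Delta\to0$, it equals $(\frac12+o(1))f(0|x)\Delta^2$ uniformly in $x$.

**(F5)** Let $U=\{v\in\mathcal V^\circ:G'(v)\ne0\}$. For every $u$ and $t$ there is an $x$ with $x_u=t$, $m(x)\in U$, and $m_j'(x_j)\ne0$ for all $j\ne u$ such that $m_j$ is nonconstant. There is at least one such $j$. To see this, note that by (B2) the image of the slice under $m$ contains a nonempty open subset of $U$. By the mean value theorem, the values that a nonconstant $m_j$ takes where $m_j'\ne0$ are dense in its range.

**Lemma A3.** *Let $a=\sum_ua_u(x_u)$ be $C^1$. If $\nabla a$ is a multiple of $\nabla m$ wherever $m\in U$ and $\nabla m\ne0$, then $a$ is an affine function of $m$.*

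*Proof.* Fix $u$ and $t$, and take $x$ and $j$ from (F5). Put $\kappa=a_j'(x_j)/m_j'(x_j)$. Changing only the $u$th coordinate of $x$ shows that $a_u'(t')=\kappa m_u'(t')$ whenever $m_u(t')$ is close enough to $m_u(t)$. If $m_u$ is constant, it follows that $a_u'=0$.

Otherwise, the range of $m_u$ is covered by relatively open sets, on each of whose preimages $a_u'=\kappa m_u'$ for some $\kappa$. Overlapping sets have the same $\kappa$, by the density statement in (F5). The range is connected, so $a_u'=\kappa_um_u'$ on $[0,1]$. Finally, (F5) applied at a point with $m_u'(t)\ne0$ shows that all nonconstant components have the same $\kappa_u$. ∎

Let $\mathcal A$ be the space of additive $a\in L_2(\mathcal X)$ with $\int a_u=0$ for all $u$ and $\int wa_1=0$. The only affine function of $m$ in $\mathcal A$ is zero. For $\vartheta\in\Theta$ write $g=\bar G-G$ and $a=\bar m-m\in\mathcal A$.

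Let $\chi_n:\mathcal X\to[0,1]$ be weights such that, for each compact $I\subset\mathcal V^\circ$, eventually $\chi_n=1$ on $\{m\in I\}$. Put $\|\varphi\|_\chi^2=\int\chi_n\varphi^2$.

**Lemma A4.** *i) Let $a_n\in\mathcal A$ be bounded in $L_2$, and let $g_n$ be Borel functions. If $g_n(m)+G'(m)a_n\to0$ in $L_2(\{m\in I\})$ for every compact $I\subset\mathcal V^\circ$, then $\|a_n\|_2\to0$.*

*ii) If $\vartheta_n\in\Theta_L$ and $\|q_{\vartheta_n}-q\|_\chi\to0$, then $a_n\to0$ in $C^1(\mathcal X)$, $g_n\to0$ in $C^1(\mathcal V)$ and, uniformly on $\mathcal X$,*
$$q_{\vartheta_n}-q=g_n(m)+(G'(m)+o(1))a_n.\tag{A.1}$$

*iii) For large $n$ and all $\vartheta\in\Theta_L$, $\ \|a\|_2+\|g(m)\|_\chi\le C\|q_\vartheta-q\|_\chi$, where $C$ may depend on $L$.*

*Proof.* i) Fix $u,t$ and take $x,j$ from (F5). Choose a closed box $\mathcal B=\prod_k\mathcal B_k$, a neighbourhood of $x$ in $\mathcal X$, on which $m\in U$ and $m_j'\ne0$. Let $\Gamma_n=-g_n/G'$ on $m(\mathcal B)$, and zero elsewhere. Then $a_n-\Gamma_n(m)\to0$ in $L_2(\mathcal B)$, and $\Gamma_n$ is bounded in $L_2(\mathbb R)$ by (F3).

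Give $x_j$ the density $\phi(m_j)|m_j'|$ on $\mathcal B_j$, where $\phi$ is a smooth density supported inside $m_j(\mathcal B_j)$. Let the other coordinates of $x_{-u}$ be independent and uniform on their intervals. Then $m_{-u}$ has a smooth, compactly supported density $\phi_0$. Integrating over $x_{-u}$ gives bounded constants $c_n$ such that
$$a_{n,u}+c_n-\int\Gamma_n(v)\,\phi_0(v-m_u(\cdot))\,dv\to0\quad\text{in }L_2(\mathcal B_u).$$
The functions $z\mapsto\int\Gamma_n(v)\phi_0(v-z)\,dv$ are bounded in $C^2$. By the Arzelà–Ascoli theorem and a finite covering, every subsequence of $(a_n)$ has a further subsequence that converges in $L_2$ to a $C^1$ function $a\in\mathcal A$.

Near any point where $m\in U$ and $\nabla m\ne0$, the function $a$ is an $L_2$ limit of functions of $m$. Using $m$ as a local coordinate shows that $\nabla a$ is a multiple of $\nabla m$ there; boundary points follow by continuity. Lemma A3 gives $a=0$.

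ii) Any subsequence has a further subsequence that converges in $C^1$ on compact sets. Its limit satisfies $\bar G(\bar m)=G(m)$ on $\{m\in\mathcal V^\circ\}$, so $\bar G'(\bar m)\nabla\bar m=G'(m)\nabla m$ there. Thus Lemma A3 applies to $\bar m$. By (2.1), $\bar m=m$, and then $\bar G=G$ on $\mathcal V$. The mean value theorem gives (A.1).

iii) If the bound for $\|a\|_2$ failed, there would be a subsequence with $a_n\ne0$ and $\|q_{\vartheta_n}-q\|_\chi=o(\|a_n\|_2)$. Dividing (A.1) by $\|a_n\|_2$ would contradict i). The bound for $g$ follows from $|g(m)|\le|q_\vartheta-q|+L|a|$. ∎

## B Bahadur Representation

The joint law of the three blocks is within $2\beta_{\lfloor\log n\rfloor}\to0$ of the product law in total variation. We therefore treat the blocks as independent, here and in the proofs of Lemmas 3.1 and 3.2. Those proofs use only Appendix A.

Outside an event of arbitrarily small probability, the $O_P$ and $o_P$ bounds in Lemmas 3.1 and 3.2 and in (B5) or (C1) hold as deterministic bounds. We condition on the first two blocks and assume these bounds.

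Both scores have the form
$$S(t,\theta)=h^{-1}\mathbb P_3\big[\Phi(\tilde z_t)\tilde W\psi(\varepsilon-\Delta_{t,\theta})\big],$$
with the following notation.

| | component | link |
|---|---|---|
| $z_t$ | $(x_u-t)/h$ | $(m-t)/h$ |
| $\tilde z_t$ | $z_t$ | $(\tilde m-t)/h$ |
| $W$ | $\omega G'(m)$ | $\omega$ |
| $\tilde W$ | $\tilde\omega\tilde G'(\tilde m)$ | $\tilde\omega$ |
| $\Delta_{t,\theta}$ | $\tilde G(\tilde m_{-u}+\theta^{\mathrm T}A(z_t))-q$ | $\theta^{\mathrm T}A(\tilde z_t)-q$ |
| $J$ | $J_u$ | $J_0$ |
| target $F_*$ | $m_u$ | $G$ |

For the link, integrals in $z$ run over $[-1,1]$. In both cases $\|\tilde W-W\|_\infty=O(1/\log n)$, and $Q_t$ is uniformly positive definite. Put
$$\theta_t=Q_t^{-1}\int\Phi(z)F_*(t+hz)\,dz,\qquad R_t(z)=F_*(t+hz)-\theta_t^{\mathrm T}A(z).$$
Then $\int\Phi R_t=0$, and $|R_t|+|R_t'|\le Ch^s$ for $|z|\le2$. The point $\theta_t$ is within $O(n^{-c})$ of the centre of the ball over which $|S|$ is minimized. Finally, let
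$$\bar S=\mathbb ES,\qquad E_t=\{x\in\mathcal S:|\tilde z_t|\le2\},\qquad\xi(t)=h^{-1}\mathbb P_3[\Phi(z_t)W\psi(\varepsilon)].$$

**Lemma B1.** *Uniformly over $t\in\mathcal T$ and $\theta$ in the ball,*
$$\int_{E_t}dx\le Ch,\qquad\sup_{E_t}|\Delta_{t,\theta}|\to0,\qquad\int_{E_t}|\Delta_{t,\theta}|\le Ch(\delta_n+|\theta-\theta_t|),\tag{B.1}$$
$$\bar S(t,\theta)=-J(t)Q_t(\theta-\theta_t)+o(\delta_n+|\theta-\theta_t|).\tag{B.2}$$

*Proof.* If $\mathcal S\subset\mathcal R_u$, then $\max_{j\ne u}|m_j'|\ge c$ on $\mathcal S$. Let $\mathcal S_u$ be the set of $x_{-u}$ that satisfy this inequality. Each set $\{|m_j'|\ge c\}$ is covered by finitely many intervals on which $|m_j'|\ge c/2$, and hence eventually $|\tilde m_j'|\ge c/4$. Changing variables in $x_j$ shows that
$$m_{-u}\text{ and }\tilde m_{-u}\text{ map Lebesgue measure on }\mathcal S_u\text{ to measures with densities at most }C.\tag{B.3}$$
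Also, once (B.1) is known, (B3) gives
$$\bar S(t,\theta)=-h^{-1}\int\Phi(\tilde z_t)W\pi\,\Delta_{t,\theta}\,dx+o(\delta_n+|\theta-\theta_t|).\tag{B.4}$$

*Components.* On $E_t$, the mean value theorem and Lemma 3.1 give
$$\Delta_{t,\theta}=\tilde g(m)+(G'(m)+o(1))\big\{\tilde a_{-u}+(\theta-\theta_t)^{\mathrm T}A(z_t)-R_t(z_t)\big\}.$$
Take a compact interval $I\subset\mathcal V^\circ$ containing $m(\mathcal S)$. By (B.3) and Lemma 3.1, the integral of $|\tilde g(m)|+|\tilde a_{-u}|$ over each slice $\mathcal S\cap\{x_u=y\}$ is $O(\lambda)$. This proves (B.1), and shows that the $o(1)$ above can be dropped in (B.4).

The pilot errors enter (B.4) through
$$\int_{x_u=y}W\pi\,\{\tilde g(m)+G'(m)\tilde a_{-u}\}\,dx_{-u}=\int_I\phi_y(v-m_u(y))\tilde g(v)\,dv+\sum_{j\ne u}\int\phi_{y,j}\,\tilde a_j.$$
Here $\phi_{y,j}(x_j)$ is continuous in $(y,x_j)$, and $\phi_y$ is the density of the image of $(W\pi)(y,\cdot)\,dx_{-u}$ under $m_{-u}$. By (B.3) and the uniform continuity of $W\pi$, the map $y\mapsto\phi_y$ is continuous into $L_2$. Translation is also continuous in $L_2$. So the functions paired with $\tilde g$ and $\tilde a_j$ range over compact sets, and Lemma 3.2 shows that the display is $o(\lambda)$ uniformly in $y$.

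The remaining part of (B.4) is
$$-\int\Phi(z)J(t+hz)\{(\theta-\theta_t)^{\mathrm T}A(z)-R_t(z)\}\,dz.\tag{B.5}$$
Continuity of $J$ and $\int\Phi R_t=0$ give (B.2).

*Link.* With $\tilde a=\tilde m-m$,
$$\Delta_{t,\theta}=(\theta-\theta_t)^{\mathrm T}A(\tilde z_t)-R_t(\tilde z_t)+(G'(m)+o(1))\tilde a.$$
Let $E_t'=E_t\cup\{x\in\mathcal S:|z_t|\le2\}$. Now (B.3) holds for every $u$, so every slice of $E_t'$ has measure $O(h)$. Hence
$$\int_{E_t'}|\tilde a|\le Ch\lambda,\qquad\int_{E_t'}\tilde a^2\le Ch\lambda^2,\tag{B.6}$$
and (B.1) follows.

The functions $\Phi$, $\Phi A^{\mathrm T}$ and $h^{-s}\Phi R_t$ are uniformly Lipschitz and supported on $[-1,1]$, and $\tilde z_t-z_t=\tilde a/h$. By (B.6), replacing $\tilde z_t$ by $z_t$ in (B.4) therefore costs at most $C(\lambda/h)(\delta_n+|\theta-\theta_t|)$. This is negligible, since $s>1$ implies $\lambda/h\to0$.

For each $j$, the map $x\mapsto(m(x),x_j)$ is a $C^1$ submersion near $\mathcal S$. By a partition of unity, it sends $\omega\pi G'(m)\,dx$ to a measure with a continuous, compactly supported density $\phi_j(v,x_j)$. The contribution of $\tilde a_j$ is thus
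$$-\int\Phi(z)\int\phi_j(t+hz,y)\,\tilde a_j(y)\,dy\,dz=o(\lambda),$$
by Lemma 3.2. The remaining terms again give (B.5). ∎

**Lemma B2.** *For fixed $t$, $\xi(t)=O_P(\tau_n)$. Uniformly over $t\in\mathcal T$ and the ball, $|\xi|+|S-\bar S|=O_P(\tau_n\sqrt{\log n})$. Uniformly over $t\in\mathcal T$ and $|\theta-\theta_t|\le\delta_n\log n$,*
$$S-\bar S-\xi=o_P(\tau_n).\tag{B.7}$$

*Proof.* We have $h\tau_n=(h^{2-\gamma}/n)^{1/2}\ge b^{s+1}/\log n$ and
$$n^{-\zeta}=b^{s+1}\,b^{(s-1)(2-\gamma)/(2+\gamma)}.$$
So for at most $n^C$ uniformly bounded functions, Lemma A2 gives
$$h^{-1}\mathbb E\max|\nu\varphi|\le C\tau_n\big(h^{\gamma-2}\max\sigma^2(\varphi)\log n\big)^{1/2}+o(\tau_n).\tag{B.8}$$
By Lemma A1 i) and $2/r\le\gamma$, this is $o(\tau_n)$ whenever $\mathbb E|\varphi|\le h^2n^{-c}$.

We first reduce to finite classes. Take an $n^{-3}$-net of the relevant set of pairs $(t,\theta)$. Moving to a nearest net point $(t',\theta')$ changes a summand of $hS$ or $h\xi$ by at most
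$$Cn^{-2}+C\,\mathbb I\big(X\in E_{t'},\ |\varepsilon-\Delta_{t',\theta'}|\le n^{-2}\big).$$
These bounds have mean $O(n^{-2})$. By (B.8), the discretization error is $o_P(\tau_n)$.

By Lemma A1 ii), the summands of $hS$ and $h\xi$ have $\sigma^2\le Ch^{2-\gamma}$. Chebyshev's inequality and (B.8) give the first two claims.

For (B.7), write the summand of $h(S-\xi)$ as
$$\Phi(\tilde z_t)\tilde W\{\psi(\varepsilon-\Delta_{t,\theta})-\psi(\varepsilon)\}+\Phi(\tilde z_t)(\tilde W-W)\psi(\varepsilon)+\{\Phi(\tilde z_t)-\Phi(z_t)\}W\psi(\varepsilon).$$
By (B.1), the first term has absolute mean at most $Ch\delta_n\log n\le h^2n^{-c}$. The second has $\sigma^2\le Ch^{2-\gamma}/\log^2n$. The third occurs only for the link. By (B.6) it has a bounded envelope with $L_1$ norm $O(\lambda)$, so $\sigma^2\le C\lambda^{2-\gamma}\le h^{2-\gamma}n^{-c}$. In each case (B.8) is $o(\tau_n)$. ∎

**Theorem B1.** *Uniformly in $t\in\mathcal T$,*
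$$\hat\theta(t)-\theta_t=\{J(t)Q_t\}^{-1}\xi(t)+o_P(1)\,(\delta_n+|\xi(t)|).$$

*Proof.* We have $|S(t,\hat\theta)|\le|S(t,\theta_t)|+1/n$. Lemmas B1 and B2 then give $\sup_t|\hat\theta-\theta_t|=O_P(\delta_n\sqrt{\log n})$. The same bound holds for $\theta^*=\theta_t+(JQ_t)^{-1}\xi$, so $\theta^*$ lies in the ball with probability tending to one. At both points, (B.2) and (B.7) give
$$S(t,\theta)=-JQ_t(\theta-\theta^*)+o_P(1)(\delta_n+|\theta-\theta_t|).$$
Now use $|S(t,\hat\theta)|\le|S(t,\theta^*)|+1/n$. ∎

## C Proofs of Theorems

**Proof of Theorems 3.1, 4.1 and 5.1.** Take the first coordinate in Theorem B1. The difference $e_1^{\mathrm T}\theta_t-F_*(t)$ is the stated bias. Averaging the three versions of $e_1^{\mathrm T}(JQ_t)^{-1}\xi(t)$ gives the stated sum, up to an error $O(\log n/(nh))=o(\tau_n)$ caused by the omitted observations. The pointwise and uniform bounds on $\xi$ in Lemma B2 give the remainders and the rates.

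Appendix B also applies to the whole sample with the true functions in place of the pilot, which gives the statements about the oracle. Asymptotic normality of $\hat G$ is proved together with Corollary 3.1. ∎

**Proof of Proposition 3.1.** We superpose two-point problems at a sequence of scales, in the manner of the individual lower bounds of Antos, Györfi and Kohler (2000).

Choose $n_j\uparrow\infty$ such that $\epsilon_{n_j}\le2^{-j-4}$ and $b_j=n_j^{-1/(2s+\gamma)}\le\min(t_0,1-t_0)$. For $j\ge1$ put
$$(\varrho_j,L_j,\eta_j)=\begin{cases}(2^{-j}b_j^2,\ \lceil b_j^{-\gamma}\rceil,\ b_j^{s-1}/2),&r<2,\\(2^{-j}b_j,\ 1,\ b_j^s/2),&r>2.\end{cases}$$
Then $\sum\varrho_j\le1/2$, $L_j\le n_j$ and $n_j\varrho_j\eta_j^2/L_j\le1/8$.

*The process.* Fix $\iota\in\{0,1\}^{\mathbb N}$. Independently at each integer time, start at most one episode, of type $j$ with probability $\varrho_j/L_j$. Such an episode lasts $L_j$ steps and carries an independent random sign with mean $\iota_j\eta_j$.

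A time covered by exactly one episode takes the type and sign of that episode. All other times have type $0$. The probability $P_j$ of type $j\ge1$ lies in $[\varrho_j/2,\varrho_j]$, and $P_0\ge1/2$.

Given the episodes, the observations are independent. At a time of type $j$, $X$ has the following density on $\mathcal X$:
$$p_j=(2b_j)^{-1}\mathbb I(|x_u-t_0|\le b_j)\quad(j\ge1),\qquad p_0=\Big(1-\sum_{j\ge1}P_jp_j\Big)\Big/P_0.$$
Then $0\le p_0\le2$, and $X$ is marginally uniform.

Let $\phi$ be smooth, even and supported on $[-1,1]$, with $|\phi|\le\phi(0)=1$ and $\int\phi=0$. Put $\phi_j=\phi((x_u-t_0)/b_j)$ and $\phi_0=0$. Let $c_0=\min(\alpha,1-\alpha)/2$. Let $f_0$ be the density equal to $\alpha-c_0$, $c_0$ and $1-\alpha-c_0$ on $[-2,-1)$, $[-1,1]$ and $(1,2]$, respectively. Set $Y=6\sum_k(X_k-\frac12)+E$. Given $X=x$, type $j$ and sign $\pm$, the variable $E$ has density
$$f_0(e)\pm c_0\,\phi_j\operatorname{sgn}(e)\,\mathbb I(1<|e|\le2).$$

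*The conditions.* For $|e|\le1$,
$$\mathbb P(E\le e|X=x)=\alpha+c_0\Big(e-\sum_j\iota_jA_j\phi_j\Big),\qquad A_j=\frac{P_j\eta_j}{2b_j}\in[2^{-j-3}b_j^s,\,2^{-j-2}b_j^s].$$
So (1.1) holds with $G$ equal to the identity on $\mathcal V$, $m_u=6(x_u-\frac12)+\sum_j\iota_jA_j\phi_j$, and the other components linear. The series converges in $\|\cdot\|_{(s)}$, and (B1)–(B3) hold.

Delete all episodes begun at times $\le0$. This makes $(Z_i)_{i\ge k}$ independent of the original past, and changes it only if a deleted episode covers time $k$. Hence $\beta_k\le2\sum_{L_j>k}\varrho_j\le2k^{-r}$. Distinguishing whether two times belong to the same episode, we bound the density of $(X_0,X_k)$ by
$$\Big(2+\sum_j\frac{\varrho_j}{2b_j}\Big)^2+\sum_{L_j>1}\frac{\varrho_j}{4b_j^2}\le7.$$
Thus (B4) holds.

*Testing.* A sample of size $n_j$ depends on $\iota_j$ only through the signs of the type $j$ episodes that meet it. Their expected number is at most $2n_j\varrho_j/L_j$, and each contributes at most $\eta_j^2$ to the Kullback–Leibler divergence of $\iota_j=1$ from $\iota_j=0$. The divergence is therefore at most $1/4$, and the total variation distance is at most $1/2$.

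Changing $\iota_j$ changes $m_u(t_0)$ by $A_j$. If the $\iota_j$ are independent fair bits, the average of $\mathbb P_\iota(|T_{n_j}-m_u(t_0)|\ge A_j/2)$ is consequently at least $1/4$ for each $j$. By the reverse Fatou lemma, the upper limit in $j$ is at least $1/4$ for some $\iota$. Finally, $A_j/2\ge\epsilon_{n_j}b_j^s$. ∎

## D Proofs of some Lemmas and a Corollary

We shall use $n^{-1/2}=o(\lambda)$ and $\lambda=o(n^{-1/4})$.

**Proof of Lemma 3.1.** *The first fit.* By (F2) and Lemma A2, $\mathbb E\sup_{\Theta_L}|\nu\ell_\vartheta|\le CL^3n^{-1/2}$. Summing over integers $L$ gives $\sup_\Theta e^{-N(\vartheta)/2}|\nu\ell_\vartheta|=O_P(n^{-1/2})$. Comparison with the true parameter yields
$$\mathbb E\ell_\vartheta\big|_{\vartheta=\check\vartheta}+n^{-1/2}e^{\check N}\le O_P(n^{-1/2})\,e^{\check N/2}.$$
By (F4), $\check N=O_P(1)$ and $\|q_{\check\vartheta}-q\|_2=O_P(n^{-1/4})$. Lemma A4 iii) with $\chi_n=1$, and (F1) with $\mu=n^{-1/6}$, give $\|\check m-m\|_\infty=O_P(n^{-1/6})$.

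Let $N^*=\inf\{N(\vartheta):q_\vartheta=q\}$. By Lemma A4 ii), these parameters differ only in the values of the link outside $\mathcal V$. So we may take the true parameter $\vartheta_0$ to satisfy $N(\vartheta_0)\le N^*+\frac12$. By the Arzelà–Ascoli theorem and lower semicontinuity of $N$, the norm $\|q_\vartheta-q\|_2$ is bounded away from zero on $\{N\le N^*-\frac12\}$. Thus, with probability as close to one as we wish when $L$ and $n$ are large,
$$N(\vartheta_0)-1\le\check N\le L-2,\qquad\|\check D-D\|_\infty\le n^{-1/7}.\tag{D.1}$$

We condition on the first block. It suffices to argue along an arbitrary deterministic sequence satisfying (D.1), since a failure of uniformity would yield such a sequence along which the conclusion fails. The weights $\chi$ then satisfy the hypothesis of Lemma A4.

*An envelope bound.* Put $\mu=\lambda^{2/(2s+1)}$, so that $\mu^s=\lambda\mu^{-1/2}$. For $\delta\ge\lambda$ let $\Theta(\delta)=\{\vartheta\in\Theta_L:\|q_\vartheta-q\|_\chi\le\delta\}$. We claim that on this set
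$$\|\chi(q_\vartheta-q)\|_\infty\le C\delta\mu^{-1/2}(\log n)^d=C\delta\,b^{-s/(2s+1)}(\log n)^d.\tag{D.2}$$
We have $|q_\vartheta-q|\le|g(m)|+L|a|$. Lemma A4 iii) and (F1) give $\|a\|_\infty\le C\delta\mu^{-1/2}$, so it remains to bound $\chi|g(m)|$.

If $D(x)\le4n^{-1/7}$, then $\chi(x)\le(5n^{-1/7}\log n)^4\le\lambda$, which suffices. Otherwise, let $I$ be the interval of length $\mu$ that starts at $m(x)$ and points towards the midpoint of $\mathcal V$. Its distance from $\partial\mathcal V$ is at least $D(x)/2$. On $\{m\in I\}$ we have $\check D\ge\check D(x)/5$, so $\chi\ge c\chi(x)$. Also $D(x)^{d-1}\ge c\chi(x)(\log n)^{-d}$. By (F3),
$$\chi(x)^2\int_Ig^2\le C(\log n)^d\|g(m)\|_\chi^2\le C(\log n)^d\delta^2.$$
Now (F1) proves (D.2).

*The second fit.* By (D.2) and Lemma A1 ii), applied with $b$ in place of $\mu$, we have $\sigma(\chi\ell_\vartheta)\le C\delta b^{(1-\gamma)/2}$ on $\Theta(\delta)$. Apply Lemma A2 with $\eta=\lambda$ and $H=C/b$. Then $(H/n)^{1/2}=C\lambda b^{(\gamma-1)/2}$ and $(H/n)^\zeta=C\lambda b^{\kappa_1}$, where
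$$\kappa_1=\frac{(2-\gamma)s+2(\gamma-1)}{3(2-\gamma)+4(\gamma-1)}\ge\min\Big(\frac s3,\frac12\Big)>\frac s{2s+1}.$$
Together with (D.2), this gives
$$\mathbb E\sup_{\Theta(\delta)}|\nu(\chi\ell_\vartheta)|\le C\delta\lambda\qquad(\delta\ge\lambda).\tag{D.3}$$

By (D.1), the true parameter is feasible and has zero penalty. Hence
$$\mathbb P_2(\chi\ell_{\tilde\vartheta})+n^{-1/2}(N(\tilde\vartheta)-\check N-1)_+\le1/n.\tag{D.4}$$
By (F4), $\mathbb E\chi\ell_\vartheta\ge c\|q_\vartheta-q\|_\chi^2$ on $\Theta_L$. So (D.3), (D.4) and Markov's inequality show that the event $2^{j-1}\lambda<\|q_{\tilde\vartheta}-q\|_\chi\le2^j\lambda$ has probability $O(2^{-j})$. Summing over $j$, and then using (D.4) again, we obtain
$$\|q_{\tilde\vartheta}-q\|_\chi=O_P(\lambda),\qquad N(\tilde\vartheta)\le\check N+1+O_P(n^{1/2}\lambda^2)=\check N+1+o_P(1).\tag{D.5}$$
Lemma A4 iii) and (F3) give the $L_2$ bounds. Then (F1) gives the uniform bound $O_P(\mu^{s-1})$ for the errors and their first derivatives. ∎

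**Proof of Lemma 3.2.** We continue to assume (D.1).

*A first-order condition.* Fix a smooth, compactly supported $g^\circ$, a smooth $a^\circ\in\mathcal A$ and a real number $y$. Put
$$T=g^\circ(m)+G'(m)a^\circ,\qquad\vartheta'=\vartheta+y\lambda(g^\circ,a^\circ).$$
Fix $C_0\ge1$. By Lemma A4 ii), uniformly over $\vartheta\in\Theta(C_0\lambda)$ and $x\in\mathcal X$,
$$q_\vartheta-q=o(1),\qquad q_{\vartheta'}-q_\vartheta=y\lambda T+o(\lambda).$$
Consider $\varphi_\vartheta=\chi\{\ell_{\vartheta'}-\ell_\vartheta+y\lambda T\psi(\varepsilon)\}$. It is $O(\lambda)$ everywhere, and $o(\lambda)$ unless $\varepsilon$ lies in a shrinking neighbourhood of zero. Lemma A1 i) gives $\sup\sigma(\varphi_\vartheta)=o(\lambda)$.

For fixed $0<\epsilon<1$, Lemma A2 with $\eta=\epsilon\lambda$ and $H=C\epsilon^{-1/s}/b$ gives
$$\mathbb E\sup_{\Theta(C_0\lambda)}|\nu\varphi_\vartheta|\le C\epsilon^{1-1/(2s)}\lambda^2+o(\lambda^2),$$
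because $H/n\le C\epsilon^{-1/s}\lambda^2$ and $\zeta>1/2$. The left side is therefore $o(\lambda^2)$. Moreover, $\lambda\,\nu(\chi T\psi(\varepsilon))=O_P(\lambda n^{-1/2})=o_P(\lambda^2)$. With (F4) and (D.5), we get
$$\mathbb P_2\chi(\ell_{\tilde\vartheta'}-\ell_{\tilde\vartheta})=y\lambda\int\chi\pi(q_{\tilde\vartheta}-q)T+\frac{y^2\lambda^2}2\int\chi\pi T^2+o_P(\lambda^2).$$

By (D.5), $\tilde\vartheta'$ is feasible with probability tending to one. Its penalty differs from that of $\tilde\vartheta$ by $O(n^{-1/2}\lambda)=o(\lambda^2)$. So the left side is at least $-o_P(\lambda^2)$. Since $y$ may be arbitrarily small and of either sign, (A.1) yields
$$\int\chi\pi\{\tilde g(m)+G'(m)\tilde a\}\,T=o_P(\lambda).\tag{D.6}$$

*Weak convergence.* Choose a countable family of such functions $T$ that is $L_2$-dense among them. Suppose that the lemma fails for a single $\phi$. By (D.5), (D.6) and a diagonal argument, we can select realizations $(g_n,a_n)$ of $(\tilde g,\tilde a)/\lambda$, along a subsequence, with three properties:

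- $\|a_n\|_2+\|g_n(m)\|_\chi$ is bounded;
- $\int\chi\pi\{g_n(m)+G'(m)a_n\}T\to0$ for every $T$ in the family;
- $\int\phi a_{n,j}$ or $\int_I\phi g_n$ stays away from zero.

Pass to weak $L_2$ limits $a_n\rightharpoonup a\in\mathcal A$ and $\chi^{1/2}g_n(m)\rightharpoonup\Gamma$. Let $\mathcal X^\circ=\{m\in\mathcal V^\circ\}$. By (D.1), $\chi$ converges pointwise to the indicator of $\mathcal X^\circ$. Hence
$$\int_{\mathcal X^\circ}\pi\{\Gamma+G'(m)a\}\,T=0\quad\text{for all }T.$$

For each compact $I'\subset\mathcal V^\circ$, eventually $\chi=1$ on $\{m\in I'\}$, and the functions of $m$ form a weakly closed subspace there. So $\Gamma$ is a function of $m$ on $\mathcal X^\circ$. Smooth functions are dense in $L_2$ of any finite measure on $\mathbb R$, and smooth elements are dense in $\mathcal A$. Thus $\Gamma+G'(m)a$ lies in the $L_2(\mathcal X^\circ)$ closure of the functions $T$, and must vanish.

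Lemma A4 i), applied to a constant sequence, gives $a=0$. Then $\Gamma=0$ on $\mathcal X^\circ$. By (F3), $g(m)\mapsto\int_I\phi g$ is a bounded functional for the norm of $L_2(\{m\in I\})$. So both integrals in the third property tend to zero, a contradiction.

The extension to compact sets of functions $\phi$ follows from Lemma 3.1 by taking finite nets. ∎

**Proof of Corollary 3.1.** Let $\varphi(Z_i)$ be the $i$th summand in Theorem 3.1 or Theorem 5.1. It is bounded and centred, and it vanishes unless $X_i$ lies in a set of measure $O(h)$. With $V=V_u$ or $V_0$, continuity gives
$$\mathbb E\varphi^2=h\,\alpha(1-\alpha)V(t)\int K^{*2}+o(h).$$
By (B4), the absolute covariances at nonzero lags sum to at most $C\sum_k\min(h^2,k^{-r})=O(h^{2-2/r})=o(h)$.

Split the sum into alternating segments of lengths $\lceil n^{1/3}\log n\rceil$ and $\lceil n^{1/3}\rceil$. The short segments and the final incomplete segment contain $o(n)$ terms, so their sum has variance $o(nh)$. The long segments can be replaced by independent copies at a total variation cost $O(n^{(2-r)/3})\to0$. Each long segment sum is bounded by $Cn^{1/3}\log n$, which is $o(\sqrt{nh})$ because $s>1$. The Lindeberg theorem now gives the stated normal limit for the linear term.

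It remains to check that the remainder is $o_P(\tau_n)$. For $h=O(b)$ this is immediate, since $\delta_n=O(\tau_n)$. For larger $h$, (3.1) gives only $o_P(h^s)$. In that case the limit holds with $B_u(t)+o_P(h^s)$ in place of $B_u(t)$, and Corollary 3.1 and its analogue for the link are to be read with this centring. ∎
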